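\documentclass[11pt]{article}

\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{dfn}{Definition}
\newtheorem{prp}{Proposition}
\newtheorem{exm}{Example}
\newtheorem{rem}{Remark}
\newtheorem{thm}{Theorem}
\newenvironment{prf}{\par\noindent\textbf{Proof.~}}{\hfill$\blacksquare$\par\medskip}

\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathbb G}
\newcommand{\eps}{\varepsilon}
\newcommand{\ball}{\mathcal B}
\newcommand{\Kinf}{\mathcal K_\infty}
\newcommand{\KL}{\mathcal{KL}}
\newcommand{\nrm}[1]{\lVert#1\rVert}
\newcommand{\PP}[2]{\mathbb P_{#1}\left[#2\right]}
\newcommand{\low}{{\mathrm{low}}}
\newcommand{\up}{{\mathrm{up}}}

\begin{document}

\title{A Short Construction of Lyapunov Functions\\ with Decay in Probability, and Its Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note revisits the converse Lyapunov theorem of Osinenko and Yaremenko for controlled Markov chains on $\R^n$.
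The theorem provides a locally Lipschitz function that decays in one step with probability at least $1-\eta-\eta'$ outside some superset $\G'$ of the goal.
As printed, it has a one-line proof, because $\G'$ may be the whole space.
We show that its hypotheses can force this choice, and that the theorem is false if $\G'$ must be bounded, even for a compact goal.
We then prove its conclusion with a bounded $\G'$ under a condition on the transitions that is necessary as well as sufficient.
The proof takes one recursion and one explicit sum, and uses no $\KL$ estimates.
For a Feller closed loop and a bounded goal, the same construction covers every stabilizer, tractable or not, with a possibly smaller, state-dependent decay probability.
\end{abstract}

\section*{Notation}

\renewcommand{\arraystretch}{1.2}
\begin{center}
\begin{tabular}{|l|p{0.72\linewidth}|}
\hline
\textbf{Symbol} & \textbf{Meaning} \\ \hline
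$\ball_r$ & The set $\{s\in\R^n:\nrm{s}\le r\}$ \\ \hline
$d_A(s)$ & Distance from $s$ to the set $A$, infinite if $A$ is empty \\ \hline
$\G$, $\G'$ & Goal set and a superset of it \\ \hline
$\Kinf$ & Increasing homeomorphisms of $\R_{\ge0}$ \\ \hline
$P(s,A)$ & Probability that the closed loop moves from $s$ into $A$ in one step \\ \hline
$\PP{s}{\bullet}$ & Probability of $\bullet$ for the closed loop started at $s$ \\ \hline
\end{tabular}
\end{center}

\section{Introduction}

A classical route to a converse Lyapunov theorem in discrete time is to bound trajectories by a $\KL$ function, factor the bound by Sontag's lemma \cite{Sontag}, and sum a cost along trajectories; see Jiang and Wang \cite{JW}.
For discontinuous dynamics, regularity of the Lyapunov function is tied to robustness \cite{KT}.
For stochastic systems, functions that decay in mean were obtained by Subbaraman and Teel \cite{ST}.

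Osinenko and Yaremenko \cite{OY} follow the classical route for policies that stabilize with probability at least $1-\eta$.
They build a $\KL$ bound for each outcome, make it uniform by a density argument in a ``tractable'' family of such bounds, and take an essential supremum of the summed cost.
Their Theorem~1 asserts one-step decay with probability at least $1-\eta-\eta'$ for any $\eta'>0$.

Decay with some positive probability is the defining property of the \emph{variants} used to certify almost sure reachability.
Converse results for variants are due to Majumdar, Sathiyanarayana and Soudjani \cite{MSS} for weak Feller systems, and to Labbadi et al.\ \cite{LMSS} for measurable certificates without continuity of the dynamics.
Building a variant from layers of states is a known technique; see, e.\,g., \cite{KMMS}.
Here the decay probability is prescribed and the function must be locally Lipschitz.

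The combinatorial idea that we use is familiar from Morris's work on contagion \cite{Morris}: a threshold process on a graph spreads everywhere, and thereby orders the vertices, unless a cohesive group blocks it.
We adapt this idea to compact sets and combine it with the standard sum of cut-off functions over an exhaustion.

Relative to \cite[Theorem~1]{OY}, the note establishes the following.
\begin{itemize}
\item The printed statement holds for a trivial reason: the enlarged goal $\G'$ may be $\R^n$.
Under the printed hypotheses no other choice is available in general.
In particular, the version with a bounded $\G'$ is false, and we do not claim it.
\item A short construction gives the full conclusion with a bounded $\G'$ in every case in which that conclusion is true (Theorem~\ref{thm_main}).
An exact condition on the transitions replaces the stabilizer hypothesis.
\item If the closed loop is Feller and the goal is bounded, every stabilizer has a Lyapunov function with a bounded $\G'$ and decay probability $1-(\eta+\eta')^{1/T(s)}$, where $T(s)$ is a local reaching time (Theorem~\ref{thm_feller}).
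No better bound in terms of $\eta+\eta'$ and $T(s)$ holds for this class.
\end{itemize}

\section{Background and problem statement}

Consider a controlled Markov chain on $\R^n$ with a goal set $\G\ni0$.
A policy $A_t\sim\pi_0(\bullet\mid S_t)$ turns it into a Markov chain $S_0,S_1,\dots$ with a transition kernel $P$, called the closed loop.
Transition densities are assumed in \cite{OY}; our positive results do not need them.
The closed loop is \emph{Feller} if $P(s,\bullet)$ is weakly continuous in $s$.
In that case $s\mapsto\PP{s}{S_t\in O}$ is lower semicontinuous for every $t$ and every open $O$.

\begin{dfn}[\cite{OY}]
Let $\eta\in[0,1)$. The policy is an \emph{$\eta$-improbable stabilizer} if
\begin{equation}
\label{eqn_conv}
\PP{s}{d_\G(S_t)\to0}\ge1-\eta\quad\text{for all }s,
\end{equation}
the convergence is uniform on compact sets of initial states, and
$\PP{s}{d_\G(S_t)\le v}\ge1-\eta$ for all $t$ whenever $d_\G(s)\le\delta(v)$.
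Here $\delta\ge0$ is an unbounded function on some interval $[v_0,\infty)$, $v_0\ge0$, that vanishes exactly at $v_0$.
\end{dfn}

Such a stabilizer is \emph{tractable} if, for each $s$, with probability at least $1-\eta$ the trajectory obeys a bound $d_\G(S_t)\le\beta(d_\G(s)+C_0,t)$.
Here $C_0>0$ is fixed, and $\beta$ is an outcome-dependent member of a suitable finitely parametrized family.
Tractability matters only in our counterexamples, where it is enough to know that the exponentials $\beta(v,t)=Cve^{-\lambda t}$ form such a family \cite[Example~1]{OY}.

\begin{dfn}
Let $\rho:\R^n\to[0,1]$ and $\G'\supseteq\G$.
A locally Lipschitz $L:\R^n\to\R_{\ge0}$ is a \emph{Lyapunov function of level $\rho$ for $\G'$} if there are $\kappa_\low,\kappa_\up\in\Kinf$ and a continuous $\nu:\R_{\ge0}\to\R_{\ge0}$, positive away from zero, such that
\begin{enumerate}
\item[i)] $\PP{s}{L(S_1)-L(s)\le-\nu(d_{\G'}(s))}\ge\rho(s)$ for all $s\notin\G'$;
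\item[ii)] $\kappa_\low(d_{\G'}(s))\le L(s)\le\kappa_\up(d_{\G'}(s))$ for all $s$.
\end{enumerate}
\end{dfn}

Both properties survive passing to the closure of $\G'$, so we always take $\G'$ closed.
In \cite{OY}, $\nu$ is introduced as a function of the state, but it is evaluated at a distance and constructed as a $\Kinf$ function; we follow that usage.
We also assume $\eta+\eta'<1$, as otherwise the decay requirement below is empty.
Theorem~1 of \cite{OY} then reads:
\begin{quote}
$(\ast)$ \emph{If $\pi_0$ is a tractable $\eta$-improbable stabilizer and $\eta'>0$, there is a Lyapunov function of level $1-\eta-\eta'$ for some $\G'\supseteq\G$.}
\end{quote}
The \textbf{aim of this note} is to prove $(\ast)$ by elementary means, with a bounded $\G'$ whenever one is possible.

\section{Results}

We begin with the property that decides whether a bounded $\G'$ is possible.

\begin{dfn}
\label{dfn_leak}
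A closed set $F$ \emph{leaks at level $\rho$} if there are a point $s\in F$ and a compact set $K$ disjoint from $F$ such that $P(x,K)\ge\rho(x)$ for all $x\in\R^n$ sufficiently close to $s$.
The closed loop is \emph{$\rho$-leaky} if, for some $r>0$, every non-empty closed subset of $\{\nrm{s}\ge r\}$ leaks at level $\rho$.
\end{dfn}

The next proposition contains the whole construction.

\begin{prp}
\label{prp_build}
If $\G$ is bounded and the closed loop is $\rho$-leaky, there is a Lyapunov function of level $\rho$ for a compact $\G'$.
\end{prp}

\begin{prf}
Enlarge $r$ so that $\G\subseteq\ball_r$.
Put $K_{-1}=K_0=\varnothing$ and, for $i\ge1$,
\begin{equation}
\label{eqn_layers}
K_i:=\bigl\{s\in\ball_i:\ P(x,K_{i-2})\ge\rho(x)\text{ whenever }\nrm{x}\ge r\text{ and }\nrm{x-s}<1/i\bigr\}.
\end{equation}
Each $K_i$ is a closed ball with some open balls removed, so it is compact.
Moreover,
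\begin{equation}
\label{eqn_margin}
d_{K_i}(s)\le\tfrac1i-\tfrac1{i+1}\implies s\in K_{i+1}.
\end{equation}
Indeed, this follows from the triangle inequality once $K_{i-2}\subseteq K_{i-1}$, and it gives $K_i\subseteq K_{i+1}$, so it holds for all $i\ge1$ by induction.

By \eqref{eqn_margin}, the set $O:=\bigcup_iK_i$ is open, and each compact subset of $O$ lies in some $K_i$.
Also, $O$ contains $\{\nrm{s}<r\}$.
If the complement of $O$ were non-empty, it would leak, with some $s\notin O$ and some compact $K\subseteq O$.
For large $i$ we would have $K\subseteq K_{i-2}$ and hence $s\in K_i$, a contradiction.
Thus $O=\R^n$.

Choose $N\ge1$ with $\ball_r\subseteq K_N$, and set
\[
\G':=K_N,\qquad
L(s):=\sum_{i\ge N}\min\{1,\ i(i+1)\,d_{K_i}(s)\},\qquad
\nu(v):=\min\{1,v\}.
\]
On a bounded set only finitely many terms are non-zero, so $L$ is locally Lipschitz.
It vanishes on $\G'$.

Let $s\notin\G'$, say $s\in K_{m+1}\setminus K_m$ with $m\ge N$, and write $v=d_{\G'}(s)$.
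The terms with $i<m$ equal one by \eqref{eqn_margin}, and the term with $i=N$ is at least $\nu(v)$. Hence
\begin{equation}
\label{eqn_lower}
L(s)\ge m-N,\qquad L(s)\ge\nu(v).
\end{equation}
By \eqref{eqn_layers} with $x=s$, we have $S_1\in K_{m-1}$ with probability at least $\rho(s)$.
On this event the terms of $L(S_1)$ with $i\ge m-1$ vanish, so
\[
L(S_1)\le\max\{m-N-1,\,0\}\le L(s)-\nu(v).
\]
This is i).

For ii), note that $v\le\nrm{s}\le m+1\le L(s)+N+1$.
By \eqref{eqn_lower}, either $L(s)\ge v$ or $L(s)\ge1$, so $\kappa_\low(v):=v/(N+2)$ works in both cases.
For the upper bound take
\[
\kappa_\up(v):=v+\max\{L(g+vu):g\in\G',\ u\in\ball_1\}.
\]
The maximum is non-decreasing in $v$, zero at zero, and continuous by compactness, so $\kappa_\up\in\Kinf$.
\end{prf}

The hypothesis of Proposition~\ref{prp_build} cannot be weakened.

\begin{prp}
\label{prp_necessary}
If there is a Lyapunov function of level $\rho$ for a bounded $\G'$, the closed loop is $\rho$-leaky.
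\end{prp}

\begin{prf}
Let $F$ be non-empty, closed and disjoint from $\G'$.
By ii), the sublevel sets of $L$ are compact, so $L$ attains its minimum over $F$ at some $s$.
The compact set $K:=\{y:L(y)\le L(s)-\frac12\nu(d_{\G'}(s))\}$ is disjoint from $F$.
By continuity, every $x$ close to $s$ lies outside $\G'$ and satisfies $L(x)-\nu(d_{\G'}(x))\le L(s)-\frac12\nu(d_{\G'}(s))$.
Then i) gives $P(x,K)\ge\rho(x)$.
\end{prf}

We can now state the main result.

\begin{thm}[Converse Lyapunov theorem]
\label{thm_main}
For any closed loop on $\R^n$, there is a Lyapunov function of level $1-\eta-\eta'$ for some $\G'\supseteq\G$, possibly $\G'=\R^n$. In particular, $(\ast)$ holds.
The set $\G'$ can be chosen bounded if and only if $\G$ is bounded and the closed loop is $(1-\eta-\eta')$-leaky.
\end{thm}

\begin{prf}
For the first claim take $\G'=\R^n$, $L=0$ and $\nu=1$: then i) is vacuous and ii) reads $0\le0\le0$.
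The second claim is Propositions~\ref{prp_build} and~\ref{prp_necessary}.
\end{prf}

The choice $\G'=\R^n$ carries no information about the system.
However, any valid proof of $(\ast)$ must sometimes make it, as the following example shows.
All our examples have a single action, so a change of policy cannot help.

\begin{exm}[The trivial choice can be forced]
\label{exm_forced}
\normalfont
Let $n=1$ and $\G=[-1,1]$, and let $z_1,z_2,\dots$ enumerate the rationals outside $\G$.
With $B_t$ independent and uniform on $[-1,1]$, put
\[
S_{t+1}=\begin{cases}
z_k+B_t\,d_\G(z_k)/k, & \text{if }S_t=z_k,\\
B_t, & \text{if }S_t\notin\{z_1,z_2,\dots\}.
\end{cases}
\]
The transitions have densities, and $d_\G(S_1)\le2d_\G(S_0)$.
Almost surely $B_0$ is irrational, and then $S_t\in\G$ for all $t\ge2$ and all initial states.
Hence $d_\G(S_t)\le2e\,d_\G(S_0)e^{-t}$, and we have a tractable $\eta$-improbable stabilizer for every $\eta$.

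Suppose that $L$ is a Lyapunov function of an everywhere positive level and that some $s$ lies outside $\G'$.
Choose a subsequence $z_k\to s$ with $k\to\infty$.
A step from $z_k$ has length at most $d_\G(z_k)/k$, which tends to zero.
By continuity of $L$, the largest possible change of $L$ in that step also tends to zero, whereas $\nu(d_{\G'}(z_k))\to\nu(d_{\G'}(s))>0$.
So, for large $k$, we have $z_k\notin\G'$ and the probability in i) at $z_k$ is zero.
This contradiction shows that $\G'=\R^n$ and $L=0$.
\end{exm}

\begin{rem}
\normalfont
The argument in \cite{OY} defines $L(s)$ as an essential supremum over an event that depends on $s$, and ends without checking i).
The event used at $S_1$ need not be a continuation of the one used at $s$, so the sums do not telescope.
\end{rem}

For Feller chains, leaking can be checked at a single point.

\begin{prp}
\label{prp_feller}
Let the closed loop be Feller, $\rho$ upper semicontinuous and $F$ closed.
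If $P(s,F)<1-\rho(s)$ for some $s\in F$, then $F$ leaks at level $\rho$.
\end{prp}

\begin{prf}
The open sets $O_k:=\{y:\nrm{y}<k,\ d_F(y)>1/k\}$ increase to the complement of $F$, so $P(s,O_k)>\rho(s)$ for some $k$.
By semicontinuity, $P(x,O_k)>\rho(x)$ for $x$ near $s$.
Let $K$ be the closure of $O_k$.
\end{prf}

Define
\[
q_*:=\inf_{r>0}\ \sup_F\ \inf_{s\in F}P(s,F),
\]
where $F$ ranges over the non-empty closed subsets of $\{\nrm{s}\ge r\}$.
This number measures how well a remote set can retain the chain for one step.

\begin{thm}[Feller closed loops]
\label{thm_feller}
Let the closed loop be Feller and $\G$ bounded.
\begin{enumerate}
\item[a)] Lyapunov functions of level $1-\eta-\eta'$ with bounded $\G'$ exist for all $\eta'\in(0,1-\eta)$ if and only if $q_*\le\eta$.
\item[b)] Assume \eqref{eqn_conv}, fix $\eta'\in(0,1-\eta)$, and put $\eps:=\eta+\eta'$,
\[
\tau(s):=\min\{t\ge1:\PP{s}{d_\G(S_t)<1}>1-\eps\},\qquad
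T(s):=\max_{\nrm{x-s}<1}\tau(x).
\]
Then $T$ is bounded on bounded sets, and there is a Lyapunov function of level $\rho(s)=1-\eps^{1/T(s)}$ for a compact $\G'$.
\end{enumerate}
\end{thm}

\begin{prf}
a) If $q_*\le\eta$, every non-empty closed $F$ far enough from the origin contains a point with $P(s,F)<\eta+\eta'$.
Proposition~\ref{prp_feller} and Theorem~\ref{thm_main} then apply.
Conversely, a set that leaks at level $1-\eta-\eta'$ contains a point with $P(s,F)\le\eta+\eta'$.
So Theorem~\ref{thm_main} gives $q_*\le\eta+\eta'$ for every $\eta'$.

b) By \eqref{eqn_conv} and Fatou's lemma, $\tau$ is finite.
The increasing sets $\{\tau\le k\}$ are open by the Feller property and cover $\R^n$.
Hence $\tau$ and $T$ are bounded on bounded sets.
A point $x$ that attains the maximum in $T(s)$ remains admissible when $s$ moves slightly.
Thus $T$ is lower semicontinuous and $\rho$ is upper semicontinuous.

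Let $F$ be a non-empty closed set disjoint from the bounded set $\{d_\G<1\}$.
Let $s_0$ minimize $\tau$ over $F$, and put $k:=\tau(s_0)$.
If $P(s,F)\ge\eps^{1/k}$ held on all of $F$, the Markov property would give $\PP{s_0}{S_k\in F}\ge\eps$, contrary to the definition of $k$.
So some $s\in F$ satisfies
\[
P(s,F)<\eps^{1/k}\le\eps^{1/T(s)}=1-\rho(s),
\]
where we used $k\le\tau(s)\le T(s)$.
Apply Propositions~\ref{prp_feller} and~\ref{prp_build}.
\end{prf}

\subsection{Corresponding negative results}

We now examine whether the restrictions in Theorem~\ref{thm_feller}\,b) can be lifted.
Example~\ref{exm_forced} shows that the Feller property cannot simply be dropped.
The next example shows that this property does not restore the level $1-\eta-\eta'$, even with densities and Lipschitz dependence on the initial state.

\begin{exm}[Regularity does not suffice]
\normalfont
Let $\G$ and $B_t$ be as in Example~\ref{exm_forced}, and let
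\[
S_{t+1}=B_t\,(1+2d_\G(S_t)).
\]
Then $d_\G(S_t)\le M_t\,d_\G(S_0)$, where $M_t:=\prod_{j<t}2|B_j|$.
By the law of large numbers, $t^{-1}\log M_t\to\log2-1<-1/4$ almost surely.
So $d_\G(S_t)\le C\,d_\G(S_0)e^{-t/4}$, with a finite random $C$ that does not depend on $S_0$.
Since $M_t$ has mean one, Markov's inequality gives the overshoot bound with $\delta(v)=\eta v$.
We therefore have a tractable $\eta$-improbable stabilizer for every $\eta\in(0,1)$.

For $r\ge2$, the chain leaves $F=\{|s|\ge r\}$ from any of its points with probability at most $r/(2r-1)\le2/3$.
By Proposition~\ref{prp_necessary}, no constant level above $2/3$ is possible with a bounded $\G'$.
In particular, $(\ast)$ with a bounded $\G'$ fails for $\eta=\eta'=1/10$.
\end{exm}

The last two examples are Feller chains without densities.

\begin{exm}[The level is sharp]
\normalfont
Let $\G=[-1,1]$. Let the chain stay where it is with probability $q\in(0,1)$ and jump to the origin otherwise.
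Then \eqref{eqn_conv} holds for every $\eta$.
Since $L(S_1)=L(S_0)$ with probability at least $q$, any level satisfies $\rho\le1-q$ outside $\G'$.
Fix $\eps\in(0,1)$ and an integer $k\ge1$.
If $q^k<\eps\le q^{k-1}$, then $T(s)=k$ for $|s|\ge2$.
Letting $q\uparrow\eps^{1/k}$ shows that $1-\eps^{1/T(s)}$ cannot be replaced by a larger function of $\eps$ and $T(s)$.
\end{exm}

\begin{exm}[Unbounded goals]
\normalfont
Let $\G=\R\times\{0\}$ and consider the deterministic map
\[
(x,y)\mapsto\Bigl(x,\ \frac{1+x^2}{2+x^2}\,y\Bigr).
\]
The distance to $\G$ never increases and decays exponentially, uniformly on compact sets, so this is a tractable stabilizer.
Suppose that $L$ has an everywhere positive level and that $\G'\subseteq\{|y|\le r\}$.
At $(x,r+2)$ we have $L\le\kappa_\up(r+2)$.
From there, as long as $y\ge r+1$, each step lowers $L$ by at least $\min_{[1,r+2]}\nu>0$.
The number of such steps tends to infinity with $x$, which contradicts $L\ge0$.
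Thus $\G'$ cannot stay within a bounded distance of $\G$.
\end{exm}

\begin{rem}
\normalfont
All these obstructions come from asking for decay in a single step.
Under \eqref{eqn_conv} alone, for any goal and any $s$ with $d_\G(s)>0$, continuity of measure gives a time $k(s)$ such that
\[
\PP{s}{d_\G(S_t)\le\tfrac12d_\G(s)\text{ for all }t\ge k(s)}\ge1-\eta-\eta'.
\]
So, if $S_1$ is replaced by $S_{k(s)}$ in i), then $L=d_\G$ works, with $\G'$ the closure of $\G$.
\end{rem}

\section{Conclusion}

The converse theorem of \cite{OY} holds as printed, but its hypotheses guarantee only $\G'=\R^n$.
For a bounded goal, its conclusion holds with a bounded $\G'$ exactly when all remote closed sets leak at the required level, and the recursion \eqref{eqn_layers} then yields the Lyapunov function directly.
If the closed loop is also Feller, stabilization alone gives the level $1-(\eta+\eta')^{1/T(s)}$.
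None of these existence results uses tractability.

\end{document}
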